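\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prox}{\mathbf{prox}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator{\proj}{\mathcal{P}}
\DeclareMathOperator{\median}{median}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Optimal Rate of Relaxed Row-Action Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Row-action methods minimize a sum of convex functions by updating a single
vector with one term at a time, and their speed depends on a step size and
a relaxation parameter. We determine the best worst-case rate that any
nonnegative choice of these parameters can deliver. For three or more
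terms, the rate is governed by the \emph{third} least smooth term. If the
gradient of that term is H\"older continuous with exponent
$\alpha\in[0,1]$, then the optimal error after $\ell$ cycles is of order
$\ell^{-(1+\alpha)/(2+\alpha)}$. The lower bound holds in three dimensions,
and it allows arbitrarily long steps, any order of the terms, and
parameters chosen with full knowledge of the problem. In particular, no
tuning improves the $\ell^{-1/2}$ rate of incremental proximal methods for
nonsmooth problems. The optimal rate is attained by a method that reflects
alternately in the two least smooth terms. For tomographic reconstruction
with separate total variation and constraint steps, this method raises the
guaranteed rate from $\ell^{-1/2}$ to $\ell^{-2/3}$.

\bigskip
\noindent
\textbf{Keywords}\quad Incremental methods, relaxation, lower bounds,
operator splitting, tomographic imaging
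\end{abstract}

\section{Introduction}
\label{sec-intro}

An image is reconstructed from tomographic data by solving a large and
inconsistent system $Ax\simeq b$, usually with the help of a regularization
term and of constraints on the pixel values. Row-action methods, beginning
with Kaczmarz's method or ART \cite{GBH,Kac}, suit this task because they
store one image and correct it with one row, or one block of rows, at a
time. Their behavior on linear systems is still being worked out
\cite{HH,YD}.

Andersen and Hansen \cite{AH} placed ART and its damped, robust and
regularized variants in one family by adding a relaxation parameter $\rho$
to the incremental proximal gradient methods of Bertsekas \cite{Ber}. For
the resulting R-IPG methods they obtained an error of order $\ell^{-1/2}$
after $\ell$ cycles. This is the same order as without relaxation, although
their experiments were sensitive to both $\rho$ and the step size $t$, and
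favored overrelaxation for a constrained total variation (TV) problem. They
left the choice of the parameters open.

There are reasons to hope that a good choice changes the order of
convergence. For a sum of two terms, $\rho=2$ gives the Peaceman--Rachford
method \cite{LM}, whose averaged iterates converge like $1/\ell$
\cite{DY16}. For gradient descent, a schedule with occasional long steps
improves the exponent of the rate \cite{AP}.

The goal of this paper is to find out exactly how much the parameters of a
row-action method can achieve in the worst case. Our contribution has two
parts: (i) a lower bound that holds for all nonnegative parameter sequences
and all orders of the terms, and (ii) a parameter choice that attains it.
Under cyclic control the two bounds agree up to an absolute constant in all
the problem parameters (Theorem~\ref{thm-main}). In words, relaxation can
neutralize the two least smooth terms of the objective, and the third one
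sets the rate. Table~\ref{tab-rates} shows the outcome when each term is
either smooth or nonsmooth. Relaxation changes the exponent precisely when
two terms are nonsmooth, which is the situation of a least-squares fit with
TV regularization and a constraint.

\begin{table}[ht]
\centering
\begin{tabular}{ccl}
\hline
Nonsmooth terms & Optimal error & Role of relaxation\\
\hline
$0$ or $1$ & $\ell^{-2/3}$ & not needed\\
$2$ & $\ell^{-2/3}$ & proximal steps with $\rho\le 2-\eta$ give only $\ell^{-1/2}$\\
$3$ or more & $\ell^{-1/2}$ & cannot improve the exponent\\
\hline
\end{tabular}
\caption{Order of the best worst-case error after $\ell$ cycles for a sum
of at least three terms. The remaining terms have Lipschitz continuous
gradients, and $\eta>0$ is fixed.}
\label{tab-rates}
\end{table}

Section~\ref{sec-framework} defines the class of methods and reviews the
known bounds. Section~\ref{sec-optimal} presents the optimal method and the
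main theorem. In Section~\ref{sec-limits} we examine weaker relaxation,
averaging, and sparse coupling, and in Section~\ref{sec-reg} we turn to
regularized reconstruction. Section~\ref{sec-conclusions} concludes. The
two main proofs are in the appendices.

\textit{Notation.}
All vector norms are Euclidean. We write $\proj_{\mathcal C}$ for the
projection on a closed convex set $\mathcal C$, $I_{\mathcal C}$ for its
indicator function, and $\dist(x,\mathcal C)$ for the distance to it. The
subdifferential of $f$ is $\partial f$, and $\prox_{tf}(x)$ is the
minimizer of $tf(w)+\frac12\|w-x\|^2$. We use the convention $0^0=1$.

\section{The Optimization Framework}
\label{sec-framework}

We consider the problem
\begin{equation}\label{e-problem}
  \mbox{minimize}\quad f(x)\equiv\sum_{i=1}^m f_i(x),\qquad x\in\reals^n,
\end{equation}
where the $f_i$ are closed, proper and convex. A constraint is treated as
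one of the terms. We assume that there is a minimizer $x^\star$, and we put
$f^\star=f(x^\star)$.

\subsection{Row-Action Steps}

By a \emph{row-action method} we mean any iteration of the form
\begin{equation}\label{e-step}
  x_{k+1}=x_k-\gamma_k u_k,\qquad
  u_k\in\partial f_{i_k}(w_k),\qquad
  w_k=x_k-t_k u_k,
\end{equation}
with $t_k\ge0$ and $\gamma_k\ge0$. If $t_k=0$, this is a (sub)gradient step
with step size $\gamma_k$. If $t_k>0$, then
\[
  w_k=\prox_{t_kf_{i_k}}(x_k),\qquad
  x_{k+1}=\rho_k w_k+(1-\rho_k)x_k,\qquad \rho_k=\gamma_k/t_k ,
\]
which is a proximal step with relaxation parameter $\rho_k$. We call the
step a \emph{reflection} if $\rho_k=2$. The choice $\gamma_k=0$ skips a
term. The control is \emph{cyclic} if $i_k=(k\bmod m)+1$.

The methods R-IPG1 and R-IPG2 of \cite{AH} take the form \eqref{e-step}
whenever each term is handled entirely by its proximal operator or entirely
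by a subgradient, and their projection is an unrelaxed proximal step for
$I_{\mathcal C}$. A lower bound for \eqref{e-step} is therefore a lower
bound on their worst-case error. Note that \eqref{e-step} does not require
$\rho_k<2$, and that it places no restriction on how $i_k$, $t_k$ and
$\gamma_k$ are found.

\subsection{Known Upper Bounds}

Let $D$ bound the distance from $x_0$ to $x^\star$. If all terms are
$c$-Lipschitz, a suitable constant step size gives the error
$O(mcD/\sqrt\ell)$ after $\ell$ cycles \cite{AH,Ber}. If all terms have
Lipschitz continuous gradients, the incremental gradient method has the
rate $\ell^{-2/3}$ \cite{MKR}. Up to logarithms, this rate extends to the
last iterate, to proximal steps \cite{CD}, and to problems with one
nonsmooth term \cite{LZ}.

Faster methods exist outside the class \eqref{e-step}. The splitting of
Davis and Yin \cite{DY17} handles two nonsmooth terms and the full gradient
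of a smooth one. Smoothing combined with momentum \cite{Nes} gives the rate
$1/\ell$ for any number of Lipschitz terms. Both keep additional vectors
and evaluate many terms at the same point.

\subsection{Known Lower Bounds}

The classical $\ell^{-1/2}$ lower bound for subgradient methods \cite{NY}
does not apply to proximal steps. Woodworth and Srebro \cite{WS} showed
that the optimal rate for deterministic methods with proximal oracles is
$1/\ell$, and in fixed dimension cutting-plane methods converge linearly.
Arguments based on information alone thus cannot explain the rate in
\cite{AH}.

Lower bounds tailored to incremental gradient methods are known for a
constant step size, for fixed or random orders \cite{SS} and for arbitrary
permutations \cite{CLY,RLP}. For the full gradient method, the limit of
predetermined long-step schedules was identified recently \cite{JH}.

The closest structural result is due to Ryu \cite{Ryu}, who proved that no
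fixed map on $\reals^n$ built from the resolvents of three monotone
operators encodes the zeros of their sum as its fixed points; see also
\cite{MT}. His theorem allows general linear combinations, but it concerns
stationary iterations and gives no rate. It leaves open how fast
\eqref{e-step} can converge when the parameters vary.

\section{Optimal Relaxed Incremental Methods}
\label{sec-optimal}

\subsection{A Method with Alternating Reflections}

Number the terms so that $f_1$ and $f_2$ are the least smooth ones, and fix
$t>0$. A \emph{sweep} consists of one step \eqref{e-step} for each of
$f_3,\ldots,f_m$, with $\gamma_k=t$ and any $t_k\in[0,t]$. Both plain
gradient steps and plain proximal steps are allowed here. The method, which
we call AR, repeats the four operations
\begin{subequations}\label{e-ar}
\begin{align}
\text{(AR)}&& x&\leftarrow 2\,\prox_{tf_1}(x)-x, &&\label{e-ar-1}\\
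&& x&\leftarrow \text{result of a sweep started at }x, &&\\
&& x&\leftarrow 2\,\prox_{tf_2}(x)-x, &&\\
&& x&\leftarrow \text{result of a sweep started at }x. &&
\end{align}
\end{subequations}
This is a row-action method with cyclic control in which $f_2$ is skipped
in odd cycles and $f_1$ in even cycles. After an even number $\ell$ of
cycles it returns the mean $\bar x$ of the $\ell/2$ points
$\prox_{tf_1}(x)$ computed in \eqref{e-ar-1}.

For $m=2$, AR is the Peaceman--Rachford method. The placement of the sweeps
resembles Strang splitting \cite{Str}. Its purpose is that the other terms
displace the iterate by nearly the same amount on the way from $f_1$ to
$f_2$ as on the way back. The proximal points of $f_1$ and $f_2$ then agree
to higher order on average, and neither function needs to be smooth.

\subsection{Convergence Results}

We measure smoothness by an exponent $\alpha\in[0,1]$ and positive
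constants $c$ and $L$.

\begin{assumption}\label{ass}
We have $\|x_0-x^\star\|\le D$, the functions $f_2,\ldots,f_m$ are
$c$-Lipschitz on $\reals^n$, and for $i=3,\ldots,m$,
\begin{equation}\label{e-holder}
  \|u-u'\|\le L\|x-x'\|^\alpha
  \qquad\text{whenever } u\in\partial f_i(x),\ u'\in\partial f_i(x').
\end{equation}
\end{assumption}

\begin{remark}
No regularity is required of $f_1$, so it may be an indicator function. For
$\alpha=0$ and $L=2c$, condition \eqref{e-holder} holds automatically, and
the assumption covers all sums of $c$-Lipschitz convex functions.
\end{remark}

The bounds are expressed through a length $\tau$ and an error level $E$,
\begin{equation}\label{e-tauE}
  \tau(\ell)=\Bigl(\frac{cD^2}{L\ell}\Bigr)^{\frac1{2+\alpha}},\qquad
  E(\ell)=L\,\tau(\ell)^{1+\alpha}
  =L^{\frac1{2+\alpha}}\Bigl(\frac{cD^2}{\ell}\Bigr)^{\frac{1+\alpha}{2+\alpha}} .
\end{equation}
We consider values of $\ell$ for which
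\begin{equation}\label{e-range}
  \tau(\ell)\le D\qquad\text{and}\qquad L\,\tau(\ell)^\alpha\le 2c .
\end{equation}
These conditions persist when $\ell$ increases. They hold for all large
$\ell$ if $\alpha>0$, and for all $\ell\ge1$ if $\alpha=0$ and $L=2c$.

\begin{proposition}\label{prop-upper}
Let Assumption~\ref{ass} hold, let $\ell$ be even and satisfy
\eqref{e-range}, and run $\ell$ cycles of AR with $t=\tau(\ell)/(mc)$. Then
\[
  f(\bar x)-f^\star\le 300\,m\,E(\ell),
\]
and the points averaged in $\bar x$ lie within distance $\sqrt6\,D$ of
$x^\star$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-upper}.
\end{proof}

To state the lower bound, divide $1,\ldots,m$ into three groups of
consecutive indices, each of size at least $\lfloor m/3\rfloor$. A
\emph{stretch} is a maximal sequence of consecutive steps whose indices lie
in one group. Thus $\ell$ cycles consist of $3\ell$ stretches, and any $N$
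steps consist of at most $N$ stretches.

\begin{proposition}\label{prop-lower}
Let $m\ge3$, and let the positive integer $M$ satisfy \eqref{e-range} in
place of $\ell$. There is a problem \eqref{e-problem} on $\reals^3$, in
which every term is $c$-Lipschitz and satisfies \eqref{e-holder}, and a
point $x_0$ with $\|x_0-x^\star\|\le D$, such that the following holds. For
every sequence of steps \eqref{e-step} with at most $M$ stretches,
\[
  f(\hat x)-f^\star\ge\frac{m\,E(M)}{900}
\]
whenever $\hat x$ is one of the points $x_k$, $w_k$, or a convex
combination of those among them that lie within distance $2\sqrt M\,D$ of
$x^\star$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-lower}.
\end{proof}

\begin{remark}
The problem in Proposition~\ref{prop-lower} is fixed before the parameters
are chosen. The bound therefore covers random and greedy orders, line
searches, long-step schedules, and rules that know $x^\star$.
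\end{remark}

\begin{remark}
The hard problem has a gentle slope along the axis of a thin cone. Its
three terms push sideways, in directions $120^\circ$ apart, and leaving the
cone creates a force that points away from the solution. We measure
progress by the \emph{median} of three linear functions. Each step can
decrease only one of the three, and only if the line along which it moves
passes near the axis, where the three nearly agree. The median thus drops
by a small amount however long the step is. This is where the third term is
needed.
\end{remark}

Together the two propositions determine the optimal rate. The outputs
allowed in the next statement are those of Proposition~\ref{prop-lower},
with $M=3\ell$ for cyclic control and $M=m\ell$ for arbitrary control.

\begin{theorem}\label{thm-main}
Let $m\ge3$, and let $\ell$ be even and satisfy \eqref{e-range}. Let
$e_\ell$ be the smallest error $f(\hat x)-f^\star$ that a row-action method
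with cyclic control can guarantee after $\ell$ cycles for all problems that
satisfy Assumption~\ref{ass}. Then
\[
  \frac{1}{2000}\ \le\
  \frac{e_\ell}{m\,L^{\frac1{2+\alpha}}\,(cD^2/\ell)^{\frac{1+\alpha}{2+\alpha}}}
  \ \le\ 300 .
\]
If the $m\ell$ indices may be chosen freely, the optimal error for fixed
$m$ is still of order $\ell^{-(1+\alpha)/(2+\alpha)}$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop-upper}, whose output is allowed
because $\sqrt6\le2\sqrt{3\ell}$. For the lower bound, apply
Proposition~\ref{prop-lower} with $M=3\ell$ and note that
$E(3\ell)\ge3^{-2/3}E(\ell)$. For arbitrary control, take $M=m\ell$.
\end{proof}

For $\alpha=0$ and $L=2c$ the theorem shows that $e_\ell$ is of order
$mcD/\sqrt\ell$. The bound of \cite{AH,Ber} is therefore the best possible
for cyclic control, in its dependence on $m$ as well as on $\ell$.

\section{The Scope of Relaxation}
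\label{sec-limits}

This section addresses three questions raised by Theorem~\ref{thm-main}:
whether the reflections in AR are needed, whether averaging overcomes the
lower bound, and whether sparsity does. We use the elementary fact that,
for a subspace $\mathcal U$, the proximal operator of
$tc\,\dist(\cdot,\mathcal U)$ maps $x$ to a point of the segment from $x$
to $\proj_{\mathcal U}(x)$.

\subsection{Relaxation Bounded Away from Two}

With two nonsmooth terms, proximal steps improve on $\ell^{-1/2}$ only if
the relaxation parameter comes close to $2$ or exceeds it.

\begin{proposition}\label{prop-eta}
Let $N\ge1$ and $\eta\in(0,1]$. There are $c$-Lipschitz convex functions
$f_1,f_2$ on $\reals^2$ and a point $x_0$ with $\|x_0-x^\star\|=D$ such
that, with all other terms equal to zero, any $N$ proximal steps with
$0\le\rho_k\le2-\eta$ give
\[
  f(\hat x)-f^\star\ge\frac{cD}{3}\sqrt{\frac\eta N}
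\]
for every convex combination $\hat x$ of the points $x_k$ and $w_k$.
\end{proposition}
\begin{proof}
Write $x=(y,s)$, put $a^2=\eta/(8N)$, and let $f_1,f_2$ be $c$ times the
distances to the lines $y=\pm as$. Then $x^\star=0$, and we take
$x_0=(0,D)$. Each of $x_{k+1}$ and $w_k$ has the form
$(1-\theta)x_k+\theta p$, where $p$ is the projection of $x_k$ on one of
the lines and $0\le\theta\le2-\eta$. Hence all points have norm at most
$D$, and the first coordinate of $p$ is at most $aD$ in absolute value.

By induction $|y|\le2aD/\eta$ at all points. This is clear for
$\theta\le1$, and for $\theta>1$ it follows from
$(1-\eta)2aD/\eta+2aD=2aD/\eta$. A step is parallel to $(1,\mp a)$, so it
changes $s$ by at most $4a^2D/\eta=D/(2N)$. Thus $s\ge D/2$ at $\hat x$,
and
\[
  f(\hat x)=c\,\frac{|y-as|+|y+as|}{\sqrt{1+a^2}}
  \ge\frac{caD}{\sqrt{9/8}}=\frac{cD}{3}\sqrt{\frac\eta N}.\qedhere
\]
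\end{proof}

\subsection{Methods That Average}

Many relatives of ART keep several vectors and average them. Examples are
Cimmino's method, string averaging \cite{CEH}, the cyclic Douglas--Rachford
method \cite{BT}, and iterations anchored at $x_0$. To cover their proximal
versions, put $\mathcal S_0=\{x_0\}$ and let $\mathcal S_{k+1}$ be the
convex hull of all points
\[
  \rho\,\prox_{tf_i}(x)+(1-\rho)x,\qquad
  x\in\mathcal S_k,\quad 1\le i\le m,\quad t>0,\quad 0\le\rho\le2 .
\]
The set $\mathcal S_N$ contains everything that can be reached in $N$
rounds of such steps and averages, with unlimited memory and parallelism.
For three nonsmooth terms the rate remains the same, even for a consistent
linear system. The construction below is a finite version of the tree
representations of Pytlik and Szwarc \cite{PS}, which realize the positive
definite functions of Haagerup \cite{Haa}.

\begin{proposition}\label{prop-tree}
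Let $m\ge3$ and $N\ge1$. There are matrices $A_i$ with orthonormal rows and
a point $x_0$ with $\|x_0\|=D$ such that, for $f_i(x)=c\|A_ix\|$ and
$x^\star=0$,
\[
  f(x)-f^\star\ge\frac{mcD}{40\sqrt N}\qquad\text{for all }x\in\mathcal S_N .
\]
\end{proposition}
\begin{proof}
Index the coordinates by the words of length at most $N$ in the letters
$1,2,3$ in which adjacent letters differ. Let $o$ be the empty word, let
$\delta_v$ be the unit vector of the word $v$, and put $\beta^2=1/(4N)$.
For $j=1,2,3$ the rows of $A_j$ are
\[
  \beta\delta_o-\sqrt{1-\beta^2}\,\delta_j,\qquad
  (\delta_v-\delta_{jv})/\sqrt2\quad(1\le|v|<N),\qquad
  \delta_v\quad(|v|=N),
\]
where $v$ runs over the words that do not begin with $j$. These rows have
disjoint supports. For $i>3$ put $A_i=A_{i-3}$, and let $x_0=D\delta_o$.

Let $R_j=I-2A_j^TA_j$. Since $\|A_jx\|$ is the distance to the null space
of $A_j$, a relaxed proximal step gives a convex combination of $x$ and
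$R_jx$. As $R_j^2=I$, the set $\mathcal S_N$ lies in the convex hull of the
points $DR_{j_k}\cdots R_{j_1}\delta_o$ with $0\le k\le N$ and adjacent
indices distinct. Now $R_j\delta_o$ equals $(1-2\beta^2)\delta_o$ plus a
multiple of $\delta_j$, and $R_j\delta_v=\delta_{jv}$ if $1\le|v|<N$ and
$v$ does not begin with $j$. By induction, $R_{j_k}\cdots R_{j_1}\delta_o$
equals $(1-2\beta^2)^k\delta_o$ plus a vector supported on words of length
at most $k$ that begin with $j_k$. Hence every $x\in\mathcal S_N$ has
\[
  x(o)\ge D(1-2\beta^2)^N\ge D/2 .
\]

Let $\mu_k$ be the mean of $x$ over the $2^{k-1}$ words of length $k$ that
end in the letter $1$. Then $\mu_k-\mu_{k+1}$ is the mean of $2^k$
differences $x(v)-x(jv)$, and
\[
  \beta x(o)=\bigl(\beta x(o)-\sqrt{1-\beta^2}\,\mu_1\bigr)
  +\sqrt{1-\beta^2}\,\Bigl(\sum_{k=1}^{N-1}(\mu_k-\mu_{k+1})+\mu_N\Bigr).
\]
The right-hand side is a linear combination of distinct entries of $A_1x$,
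$A_2x$ and $A_3x$. The squares of its coefficients sum to at most
$1+\sum_{k=1}^{N-1}2^{1-k}+2^{1-N}\le4$. Therefore
$\sum_{j=1}^3\|A_jx\|\ge\beta x(o)/2\ge D/(8\sqrt N)$. Each of the three
matrices occurs at least $\lfloor m/3\rfloor\ge m/5$ times.
\end{proof}

\subsection{Sparsely Coupled Terms}

Proposition~\ref{prop-lower} applies as soon as three nonsmooth terms have
three variables in common. If no variable is shared by three terms, then
reflections accelerate the method for any $m$. The mechanism is that of
Lions' nonoverlapping Schwarz method \cite{Lio}, and the case $m=2$ is the
known rate of the Peaceman--Rachford method \cite{DY16}.

\begin{proposition}\label{prop-sparse}
Suppose that $f_i$ is $c$-Lipschitz and depends only on the coordinates in
a set $J_i$, that each coordinate belongs to one or two of these sets, and
that $\|x_0-x^\star\|\le D$. Run $\ell$ cycles with $\rho_k=2$ and
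$t_k=t=D/(c\sqrt m)$. Let $\bar w_i$ be the mean of the proximal points of
$f_i$, and let $\hat x$ take each coordinate from $\bar w_i$ for the first
$i$ such that $J_i$ contains it. Then
\[
  f(\hat x)-f^\star\le\sqrt m\,cD/\ell .
\]
\end{proposition}
\begin{proof}
A reflection satisfies
$\|x_{k+1}-x^\star\|^2=\|x_k-x^\star\|^2-4t\,u_k^T(w_k-x^\star)$. With
$R=\|x_{\ell m}-x^\star\|$, convexity gives
$\sum_if_i(\bar w_i)-f^\star\le(D^2-R^2)/(4t\ell)$.

Consider a coordinate in $J_i\cap J_j$ with $i<j$. During a cycle it
changes twice, say from $\xi$ to $\xi'$ to $\xi''$. Its values at the two
proximal points are $(\xi+\xi')/2$ and $(\xi'+\xi'')/2$. Their difference
$(\xi-\xi'')/2$ telescopes over the cycles, so
$\sum_i\|(\hat x-\bar w_i)_{J_i}\|^2\le(D+R)^2/(2\ell)^2$. It follows that
\[
  f(\hat x)-f^\star\le\frac{D^2-R^2}{4t\ell}+\frac{c\sqrt m\,(D+R)}{2\ell}
  =\frac{c\sqrt m}{\ell}\Bigl(D-\frac{(D-R)^2}{4D}\Bigr).\qedhere
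\]
\end{proof}

\section{Row-Action Methods with Regularization}
\label{sec-reg}

Let $A$ and $b$ be split into $p$ blocks of rows, for instance one for each
projection, and consider
\begin{equation}\label{e-tv}
  \mbox{minimize}\quad\tfrac12\sum_{i=1}^p\|A_ix-b_i\|^2+\psi(x)
  \qquad\mbox{subject to}\quad x\in\mathcal C .
\end{equation}
Here $\mathcal C$ is closed and convex, and $\psi$ is a Lipschitz
continuous convex regularizer, such as a multiple of the TV seminorm. Take
$f_1=I_{\mathcal C}$ and $f_2=\psi$, and let the data terms make up the
sweep. With unrelaxed proximal steps, a sweep is one cycle of the damped
block ART method of \cite{AH},
\begin{equation}\label{e-dart}
  x\leftarrow x-A_i^T(A_iA_i^T+t^{-1}I)^{-1}(A_ix-b_i),\qquad i=1,\ldots,p .
\end{equation}
AR precedes these cycles alternately by the reflection
$2\proj_{\mathcal C}(x)-x$ and by the reflected denoising step
$2\,\prox_{t\psi}(x)-x$. Its output $\bar x$ is a mean of points of
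$\mathcal C$ and is therefore feasible. The data terms are not globally
Lipschitz, but a local bound suffices.

\begin{proposition}\label{prop-tv}
Let $x^\star$ solve \eqref{e-tv}, and let $\|x_0-x^\star\|\le D$. Put
$\alpha=1$ and $L=\max_i\|A_i\|_2^2$. Suppose that $\psi$ is $c$-Lipschitz
and that $\|A_i^T(A_ix-b_i)\|\le c$ whenever $\|x-x^\star\|\le4D$. If
$\ell$ is even and satisfies \eqref{e-range}, then AR with the sweeps
\eqref{e-dart} and $t=\tau(\ell)/((p+2)c)$ gives
\[
  f(\bar x)-f^\star\le300\,(p+2)\Bigl(\frac{Lc^2D^4}{\ell^2}\Bigr)^{1/3}.
\]
\end{proposition}
\begin{proof}
Appendix~\ref{app-upper} uses the Lipschitz property of $f_3,\ldots,f_m$
only to bound their gradients at $x^\star$ and the vectors $u_k$ by $c$.
Suppose that this bound holds for all data steps before step $k$. Then
\eqref{e-zbound} and \eqref{e-bounded} give
$\|x_k-x^\star\|\le\sqrt6\,D+\tau(\ell)\le4D$. If step $k$ is a data step,
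monotonicity of the gradient gives $(\nabla f_{i_k}(x_k)-u_k)^Tu_k\ge0$,
and so $\|u_k\|\le\|\nabla f_{i_k}(x_k)\|\le c$. The claim follows by
induction.
\end{proof}

The earlier $\ell^{-2/3}$ bounds for row-action methods apply to
\eqref{e-tv} only through the proximal operator of the sum
$\psi+I_{\mathcal C}$, whereas AR uses the two operators separately. The
two reflections can also be spent on the horizontal and vertical parts of
the anisotropic TV seminorm of an unconstrained planar image, so that only
one-dimensional denoising problems arise. Huber data terms are covered
directly by Proposition~\ref{prop-upper} with $\alpha=1$.

\section{Conclusions}
\label{sec-conclusions}

We have solved the worst-case form of the parameter choice problem for
row-action methods. The optimal exponent is $(1+\alpha)/(2+\alpha)$, where
$\alpha$ describes the third least smooth term. It is attained with a
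constant step size and two reflections, and no adaptive rule, ordering or
long-step schedule improves it. With three nonsmooth terms, averaging of
relaxed proximal steps does not improve it either.

The lower bounds concern classes of convex functions. They do not exclude
faster rates for narrower families, such as quadratic data terms or a
particular scanning geometry, and they do not cover negative step sizes.
The numerical constants have not been optimized, and the practical
performance of AR remains to be tested.

\appendix

\section{Proof of Proposition~\ref{prop-upper}}
\label{app-upper}

Write $\tau=\tau(\ell)=tmc$ and $E=E(\ell)$. From \eqref{e-tauE} and
\eqref{e-range},
\begin{equation}\label{e-relations}
  t\ell mE=D^2,\qquad \tau\le D,\qquad D/\ell\le E/c\le2\tau .
\end{equation}
Since $f_2,\ldots,f_m$ are finite, there are
$u_i^\star\in\partial f_i(x^\star)$ with $\sum_iu_i^\star=0$. The functions
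\[
  B_i(x)=f_i(x)-f_i(x^\star)-(u_i^\star)^T(x-x^\star)
\]
are convex and nonnegative, and they sum to $f-f^\star$. For $i\ge3$ and
$v\in\partial B_i(x)$, the subgradient inequality at $x+d$ and
\eqref{e-holder} give $B_i(x+d)\le B_i(x)+v^Td+L\|d\|^{1+\alpha}$. We use
this once with $x=x^\star$ and $v=0$, and once for both $d$ and $-d$, to
obtain
\begin{equation}\label{e-B}
  B_i(x^\star+d)\le L\|d\|^{1+\alpha},\qquad
  B_i(x+d)\le2B_i(x)+2L\|d\|^{1+\alpha}.
\end{equation}

\paragraph{A reference sequence.}
Following an idea of Mishchenko, Khaled and Richt\'arik \cite{MKR}, we
compare the iterates with a sequence driven by the subgradients at the
solution. Let
\[
  z_0=x^\star+tu_1^\star,\qquad z_{k+1}=z_k-\gamma_ku_{i_k}^\star .
\]
Because $\sum_iu_i^\star=0$, the four operations in \eqref{e-ar} move
$z_k-x^\star$ through the values
\[
  tu_1^\star\ \to\ -tu_1^\star\ \to\ tu_2^\star\ \to\ -tu_2^\star\ \to\ tu_1^\star .
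\]
The sequence therefore returns to $z_0$ after every two cycles. At each
step, $z_k-x^\star$ is $\pm t$ times a sum of some of the vectors
$u_2^\star,\ldots,u_m^\star$, and hence
\begin{equation}\label{e-zbound}
  \|z_k-x^\star\|\le t(m-1)c .
\end{equation}

Consider a reflection, with $i=i_k\in\{1,2\}$. We have
$x_k-z_k=(w_k-x^\star)+t(u_k-u_i^\star)$ and
$x_{k+1}-z_{k+1}=(w_k-x^\star)-t(u_k-u_i^\star)$. Since
$u_k-u_i^\star\in\partial B_i(w_k)$ and $B_i(x^\star)=0$,
\begin{equation}\label{e-refl}
  \|x_{k+1}-z_{k+1}\|^2\le\|x_k-z_k\|^2-4tB_i(w_k).
\end{equation}
For a step with $i=i_k\ge3$, expanding the square gives
\[
  \|x_{k+1}-z_{k+1}\|^2=\|x_k-z_k\|^2-2t(u_k-u_i^\star)^T(w_k-q_k),
\]
where $q_k=z_k-(t_k-t/2)u_k-(t/2)u_i^\star$. By \eqref{e-zbound},
$\|q_k-x^\star\|\le\tau$, and so $B_i(q_k)\le E$ by \eqref{e-B}. The
subgradient inequality now yields
\begin{equation}\label{e-sweep}
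  \|x_{k+1}-z_{k+1}\|^2\le\|x_k-z_k\|^2-2tB_i(w_k)+2tE .
\end{equation}
We have $\|x_0-z_0\|\le2D$, and the terms $2tE$ add up to at most
$2t\ell mE=2D^2$. Summation thus shows that
\begin{equation}\label{e-bounded}
  \|x_k-z_k\|^2\le6D^2\qquad\text{for all }k\le\ell m .
\end{equation}
At a reflection in $f_1$ we have $\prox_{tf_1}(z_k)=x^\star$. The proximal
operator is nonexpansive, so $\|w_k-x^\star\|\le\sqrt6\,D$ there, which is
the second claim.

Within one pass through \eqref{e-ar}, let $p_1$ and $p_2$ be the points
$w_k$ of the two reflections. For $i\ge3$, let $p_i$ and $p_i'$ be the
points $w_k$ of $f_i$ in the first and the second sweep. A bar denotes the
mean over the $\ell/2$ passes, so that $\bar x=\bar p_1$. Summing
\eqref{e-refl} and \eqref{e-sweep} and using convexity, we get
\begin{equation}\label{e-S}
  S\equiv2B_1(\bar p_1)+2B_2(\bar p_2)
  +\sum_{i=3}^m\bigl(B_i(\bar p_i)+B_i(\bar p_i')\bigr)
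  \le\frac{6D^2}{t\ell}=6mE .
\end{equation}

\paragraph{Passing to a common point.}
Each of $p_i-p_2$ and $p_i'-p_2$, $i\ge3$, is a sum of at most $m-1$
vectors of norm at most $tc$. Hence
\begin{equation}\label{e-near}
  \|p_i-p_2\|\le\tau,\qquad\|p_i'-p_2\|\le\tau .
\end{equation}
Let the pass start at $x$ and end at $x^+$. Let $g_1,g_2$ be the
subgradients used in the reflections, and let $U,U'$ be the sums of those
used in the two sweeps. Then
\[
  p_1-p_2=t(g_1+g_2+U),\qquad x-x^+=t(2g_1+2g_2+U+U'),
\]
and therefore
\[
  p_1-p_2=\tfrac12(x-x^+)+\tfrac t2(U-U').
\]
The first term telescopes over the passes, and
$\|x_0-x_{\ell m}\|\le(2+\sqrt6)D\le\frac92D$ because $z_{\ell m}=z_0$. For
the second term, \eqref{e-holder} and \eqref{e-near} give
$\frac t2\|U-U'\|\le tmL\tau^\alpha=E/c$. With \eqref{e-relations} we
conclude that
\[
  \|\bar p_1-\bar p_2\|\le\frac{9D}{2\ell}+\frac Ec\le\frac{11E}{2c}\le11\tau .
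\]
Since $B_2$ is $2c$-Lipschitz, $B_2(\bar x)\le B_2(\bar p_2)+11E$. For
$i\ge3$, both $\bar p_i$ and $\bar p_i'$ lie within $12\tau$ of $\bar x$.
Applying \eqref{e-B} at both points and averaging gives
\[
  B_i(\bar x)\le B_i(\bar p_i)+B_i(\bar p_i')+288E .
\]
Finally, by \eqref{e-S},
\[
  f(\bar x)-f^\star=\sum_{i=1}^mB_i(\bar x)
  \le S+11E+288(m-2)E\le300\,mE .
\]

\section{Proof of Proposition~\ref{prop-lower}}
\label{app-lower}

\paragraph{The problem.}
Define
\[
  r=\tau(8M),\qquad a=\frac rD,\qquad\kappa=\frac{Lr^\alpha}4,\qquad
  \varepsilon=\frac{a\kappa}8,\qquad\lambda=\frac{8\varepsilon}c,\qquad
  \delta=4\lambda r .
\]
Since $r\le\tau(M)/2$, the conditions \eqref{e-range} give $a\le1/2$ and
$\kappa\le c/2$. The identity $Lr^{2+\alpha}=cD^2/(8M)$ then implies
$r\ge D/(4\sqrt M)$ and
\begin{equation}\label{e-const}
  \lambda\le\frac a2,\qquad\delta=\frac D{8M},\qquad
  \lambda\le\frac1{8\sqrt M},\qquad\varepsilon D=\frac{E(8M)}{32}.
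\end{equation}

Write $x=(y,s)\in\reals^2\times\reals$, and let $e_1,e_2,e_3\in\reals^2$ be
unit vectors with sum zero, so that $e_i^Te_j=-1/2$ for $i\ne j$. Put
\[
  \mathcal K=\{(y,s)\,|\,\|y\|\le as\},\qquad
  d(x)=\dist(x,\mathcal K),\qquad
  H(d)=\kappa\int_0^d\min\{(\xi/r)^\alpha,1\}\,d\xi ,
\]
and define the convex functions
\[
  F(x)=\varepsilon s+H(d(x)),\qquad
  F_i(x)=\frac c4\,e_i^Ty+F(x),\quad i=1,2,3 .
\]
In the $i$th group of indices, let $\lfloor m/3\rfloor$ terms equal $F_i$
and let any others be zero. Then $f=3\lfloor m/3\rfloor F$. Steps for the
zero terms have no effect and will be ignored.

Every subgradient of $F_i$ at a point $w$ has the form
\begin{equation}\label{e-subgrad}
  u=\bigl(\tfrac c4e_i,\ \varepsilon\bigr)+\nu,\qquad
  a\|\nu_y\|+\nu_s\le0,\qquad\|\nu\|\le\kappa ,
\end{equation}
and $\|\nu\|=\kappa$ if $d(w)\ge r$. Here $\nu=(\nu_y,\nu_s)$ is a
subgradient of $H\circ d$, and the middle condition says that it lies in
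the polar cone of $\mathcal K$. In particular
$\|u\|\le c/4+\varepsilon+\kappa\le c$.

If $\alpha=0$, then \eqref{e-holder} holds because $2\kappa\le L$. If
$\alpha>0$, then $\nu/\kappa$ is the projection on the unit ball of
$G\bigl((w-\proj_{\mathcal K}(w))/r\bigr)$, where $G(z)=\|z\|^{\alpha-1}z$
and $G(0)=0$. For $z\ne0$ and $\|z'\|\le\|z\|$,
\begin{align*}
  \|G(z)-G(z')\|
  &\le\|z\|^{\alpha-1}\|z-z'\|+\|z'\|^\alpha-\|z\|^{\alpha-1}\|z'\|\\
  &\le2\|z\|^{\alpha-1}\|z-z'\|\le4\|z-z'\|^\alpha .
\end{align*}
Both $I-\proj_{\mathcal K}$ and the projection on the ball are
nonexpansive, so \eqref{e-holder} holds with the constant
$4\kappa/r^\alpha=L$.

We have $s\ge-d(x)$, with equality on the negative $s$-axis, and
$H(d)-\varepsilon d$ is increasing for $d\ge r$. Thus $F$ has a minimizer
$x^\star=(0,-d^\star)$ with $0\le d^\star\le r\le D/2$, and
$F(x^\star)\le F(0)=0$. We start at $x_0=(0,D/2)$, so that
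$\|x_0-x^\star\|\le D$. Comparing $x$ with its projection on $\mathcal K$
also gives the bound
\begin{equation}\label{e-ybound}
  \|y\|\le as+\tfrac32d(x)\qquad\text{for all }x=(y,s).
\end{equation}

\paragraph{The median.}
Define the linear functions $\varphi_j(x)=s+\lambda e_j^Ty$, and let
\[
  \Phi(x)=\median\{\varphi_1(x),\varphi_2(x),\varphi_3(x)\},\qquad
  \Psi_i(x)=\max_{j\ne i}\varphi_j(x)\ \ge\ \Phi(x).
\]
For $\nu$ as in \eqref{e-subgrad} we have
$\nu_s\le-a\|\nu\|/\sqrt{1+a^2}\le-\frac45a\|\nu\|$. Since $\lambda\le a/2$,
\[
  \varphi_j(\nu)\le\nu_s+\lambda\|\nu_y\|\le\tfrac12\nu_s
  \le-\tfrac25a\|\nu\| .
\]
As $\lambda c/4=2\varepsilon$, every $u\in\partial F_i(w)$ satisfies
\begin{equation}\label{e-signs}
  \varphi_j(u)=\varphi_j(\nu)\le0\quad(j\ne i),\qquad
  \varphi_i(u)\le3\varepsilon-\tfrac25a\|\nu\| .
\end{equation}
Because $a\kappa=8\varepsilon$, we can have $\varphi_i(u)>0$ only if
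$d(w)<r$.

Fix $b\le D/2$. We claim that the pair of inequalities
\begin{equation}\label{e-inv}
  \Psi_i(x)\ge b,\qquad\Phi(x)\ge b-\delta
\end{equation}
is preserved by every step for $F_i$. Let $x$ satisfy \eqref{e-inv}, and
let $w=x-tu$ and $x^+=x-\gamma u$, where $u\in\partial F_i(w)$ and
$t,\gamma\ge0$. By \eqref{e-signs}, $\Psi_i(x^+)\ge b$ and $\Psi_i(w)\ge b$.
If $\varphi_i(u)\le0$, then no $\varphi_j$ decreases, and the claim is
proved.

Suppose then that $\varphi_i(u)>0$, so that $d(w)<r$. We first show that
\begin{equation}\label{e-allthree}
  \varphi_j(w)\ge b-\delta,\qquad j=1,2,3 .
\end{equation}
Write $w=(w_y,w_s)$. By \eqref{e-ybound},
$|\varphi_j(w)-w_s|\le\lambda(aw_s+\frac32r)$. If $w_s\le D/2$, this is at
most $2\lambda r$. The three values $\varphi_j(w)$ then differ by at most
$\delta$, and one of them is at least $b$. If $w_s>D/2$, then
\[
  \varphi_j(w)\ge(1-\lambda a)\tfrac D2-\tfrac32\lambda r
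  =\tfrac D2-2\lambda r\ge b-\delta .
\]
This proves \eqref{e-allthree}.

Now $x^+=w-(\gamma-t)u$. If $\gamma\ge t$, then
$\varphi_j(x^+)\ge\varphi_j(w)\ge b-\delta$ for both indices $j\ne i$. If
$\gamma<t$, then $\varphi_i(x^+)\ge\varphi_i(w)\ge b-\delta$, and
$\Psi_i(x^+)\ge b$ supplies a second index. In either case two of the three
values $\varphi_j(x^+)$ are at least $b-\delta$, and so is their median.
The claim follows. It covers the point $w$ as well, by taking $\gamma=t$.

If a stretch starts at a point with $\Phi\ge b$, then \eqref{e-inv} holds
there, and so $\Phi\ge b-\delta$ throughout the stretch. Since
$\Phi(x_0)=D/2$ and there are at most $M$ stretches,
\begin{equation}\label{e-Phi}
  \Phi(x)\ge\tfrac12D-M\delta=\tfrac38D
  \qquad\text{at all points }x=x_k\text{ and }x=w_k .
\end{equation}

\paragraph{The objective value.}
The three numbers $e_j^Ty$ sum to zero and are at least $-\|y\|$, so their
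median is at most $\|y\|/2$. By \eqref{e-Phi}, every generated point
$x=(y,s)$ satisfies
\begin{equation}\label{e-s}
  s+\tfrac12\lambda\|y\|\ge\tfrac38D .
\end{equation}
If $\|x-x^\star\|\le2\sqrt M\,D$, then $\lambda\|y\|\le D/4$ by
\eqref{e-const}, and so $s\ge D/4$. Every convex combination $\hat x$ of
such points therefore has $F(\hat x)\ge\varepsilon D/4$.

For a generated point at any distance, \eqref{e-ybound} and \eqref{e-s}
give $(1+\frac12\lambda a)s\ge\frac38D-\frac34\lambda d(x)$. We have
$H(d)\ge\kappa\max\{d-r,0\}$ and $\kappa\ge\varepsilon\lambda$, and hence
\[
  \bigl(1+\tfrac12\lambda a\bigr)F(x)
  \ge\varepsilon\bigl(\tfrac38D-\tfrac34\lambda r\bigr).
\]
Since $\lambda a\le1/8$ and $\lambda r\le D/32$, we again find
$F(x)\ge\varepsilon D/4$.

In both cases, \eqref{e-const} and the inequalities
$3\lfloor m/3\rfloor\ge3m/5$ and $E(8M)\ge E(M)/4$ yield
\[
  f(\hat x)-f^\star\ge\frac{3m}5\cdot\frac{E(8M)}{128}
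  \ge\frac{m\,E(M)}{900}.
\]

\end{document}
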